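\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\ten}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\Ss}{\widehat S}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}

\title{Exact Additivity of Holevo Information from Entanglement Monogamy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Monogamy of entanglement is known to make the superadditivity of Holevo
information small. We show that it can remove superadditivity altogether.
If the squashed entanglement of a finite-dimensional channel's Choi state is
below a positive threshold depending only on the input dimension, then its
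Holevo information is additive with every finite-dimensional channel. Hence
every $k$-extendible channel has a single-letter classical capacity once $k$
is large in terms of the input dimension. The same holds in a diamond-norm
ball, of radius depending only on the input dimension, around every
entanglement-breaking channel and every Hadamard channel. For flagged channels
whose likely branch lies in either class, this gives an exact form of the
near-additivity conjecture of Gao, Junge and LaRacuente. The thresholds we
obtain are very small. The proof amplifies small Schmidt coefficients until a
continuity bound becomes decisive.
\end{abstract}

\maketitle

\section{Introduction}

The classical capacity of a quantum channel is the regularization
$C(\Phi)=\lim_m \frac1m\chi(\Phi^{\ten m})$ of its Holevo information
\cite{Hol,SW}. The limit cannot be dropped in general, because entangled inputs
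can make $\chi$ superadditive \cite{Has}. A channel is \emph{strongly additive}
if $\chi(\Phi\ten\Psi)=\chi(\Phi)+\chi(\Psi)$ for every $\Psi$. In that case
both $C(\Phi)$ and the potential capacity $\chi^{(pot)}(\Phi)$ of \cite{WY}
equal $\chi(\Phi)$. The standard examples have special structure:
entanglement-breaking channels \cite{Shor}, their complements, called Hadamard
channels \cite{KMNR}, and depolarizing channels \cite{King}. Recent work adds
amplitude damping and further families \cite{TZBW,Wu}, and all channels with a
qubit input \cite{Qubit}.

Gao, Junge and LaRacuente \cite{GJL} proposed a different source of additivity.
When a channel usually fails and the failure is heralded, monogamy dilutes the
entanglement among the uses that succeed. For the erasure channel
$Z_\la(\Phi)=\la\Phi\oplus(1-\la)\tr$, they used the faithfulness of squashed
entanglement to bound $C-\chi$ by a term of order $\la^{5/4}\log(1/\la)$, at
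fixed output dimension. They conjectured near-additivity for any flagged channel
whose likely branch is strongly additive. Monogamy was applied to capacities
earlier in \cite{BEHY}, and \cite{LKDW} bounds $C-\chi$ by the distance to an
entanglement-breaking or a Hadamard channel.

All these bounds leave a positive correction term. They do not decide whether
monogamy only makes superadditivity small, or whether enough monogamy makes it
disappear. We prove the latter, and the proof needs neither a flag nor an
erasure.

\subsection{Main contributions}
All systems are finite-dimensional. Throughout, $d$ bounds the \emph{input}
dimension of $\Phi$. No constant depends on the output dimension of $\Phi$ or
on the partner channel $\Psi$.

\begin{theorem}\label{thm:ball}
For every $d$ there is $\eps(d)>0$ with the following property. A channel with
input dimension at most $d$ is strongly additive if it lies within $\eps(d)$,
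in diamond norm, of an entanglement-breaking channel or of a Hadamard channel.
\end{theorem}

A channel is \emph{$k$-extendible} if it equals each of the $k$ marginals of
some channel $A\to B_1\cdots B_k$. It describes one receiver of a symmetric
broadcast. For $k\ge2$ such a channel need not be entanglement breaking, as the
optimal cloners show.

\begin{theorem}\label{thm:mono}
For every $d$ there are $s(d)>0$ and $k(d)<\infty$ such that a channel with
input dimension at most $d$ is strongly additive whenever its Choi state has
squashed entanglement at most $s(d)$. In particular, if it is $k$-extendible
with $k\ge k(d)$, then $\chi^{(pot)}(\Phi)=C(\Phi)=\chi(\Phi)$.
\end{theorem}

In both theorems we prove a stronger property, called \emph{full additivity}
below. It is the superadditivity of the convex roof of the output entropy. For
the channels of \cite{GJL} it gives the next result. There
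$Z_k(\Phi_1,\dots,\Phi_n)$ applies $\Phi_i$ at a uniformly random set of $k$
positions, erases the others, and reports the set.

\begin{theorem}\label{thm:flag}
For every $d$ and $p\in(0,1]$ there are $\la(d),\la(d,p)>0$ such that the
following hold for channels $\Phi,\Phi_0,\Phi_1,\dots$ with input dimension at
most $d$.
\begin{enumerate}
\item[i)] If $\Phi_0$ is entanglement breaking or Hadamard and $\la\le\la(d)$,
then $\la\Phi\oplus(1-\la)\Phi_0$ is strongly additive.
\item[ii)] If $\Phi_0$ is fully additive and $\la\le\la(d,p)$, then
$\la\Phi\oplus(1-\la)Z_{1-p}(\Phi_0)$ is strongly additive.
\item[iii)] If $k/n\le\la(d)$, then $Z_k(\Phi_1,\dots,\Phi_n)$ is strongly
additive, with classical capacity $\frac kn\sum_i\chi(\Phi_i)$.
\end{enumerate}
\end{theorem}

The idea is that an entanglement-breaking channel is additive with room to
spare. The room is proportional to a quantity $q$, which measures how much of
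the input entanglement the two channels can see. A small perturbation of the
channel is therefore harmless unless $q$ is tiny. For tiny $q$, continuity
bounds are of no use, and the entropies contain terms of order $q\log(1/q)$
that must cancel. We handle this regime by enlarging the small Schmidt
coefficients of the input, and showing that the room per unit of $q$ can hardly
grow in the process. The analytic tool is the tracial joint spectral measure of
Hein\"avaara \cite{Hei}.

Two earlier results are close in spirit. Gour and Friedland \cite{GF} proved
that minimum output entropy is locally additive near a product of minimizers.
We need estimates that are uniform over partners of unbounded dimension, and
that also cover highly entangled inputs with small $q$. Strong additivity is
also known for low-noise channels (see \cite{Low} and the discussion in
\cite[Section 4.2]{Qubit}). The identity is a Hadamard channel, so
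Theorem~\ref{thm:ball} overlaps with that result there.

Section~\ref{sec:pre} collects definitions and continuity estimates.
Section~\ref{sec:amp} develops the main technique, which we call ``tail
amplification.'' Section~\ref{sec:it} iterates it over all scales, and
Section~\ref{sec:app} derives the three theorems. Section~\ref{sec:end}
discusses their limits.

\section{Preliminary}\label{sec:pre}

Logarithms are natural, $h$ is the binary entropy, and $d\ge2$. The letter $K$
denotes a constant that depends only on $d$ and may change from line to line.
The same convention applies to $O(\cdot)$. Functions of a positive operator are
taken on its support. We identify a unit vector with its density operator.

\subsection{Channel and capacity}
For $\Phi:A\to B$ and a state $\rho$, put
\[
\Ss_\Phi(\rho)=\min_{\sum_x p_x\rho_x=\rho}\sum_xp_xS(\Phi(\rho_x)),\qquad
\chi_\Phi(\rho)=S(\Phi(\rho))-\Ss_\Phi(\rho).
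\]
Then $\Ss_\Phi$ is convex, $\chi_\Phi$ is concave and nonnegative, and
$\chi(\Phi)=\max_\rho\chi_\Phi(\rho)$. Given a partner $\Psi:A'\to B'$ and a
unit vector $\psi\in AA'$, define the \emph{gap}
\begin{align}
G(\psi)&=S(BB')-\Ss_\Phi(\psi^A)-\Ss_\Psi(\psi^{A'})\label{G1}\\
&=\chi_\Phi(\psi^A)+\chi_\Psi(\psi^{A'})-I(B;B'),\label{G2}
\end{align}
where the entropies refer to $(\Phi\ten\Psi)(\psi)$.

We call $\Phi$ \emph{fully additive} if $G(\psi)\ge0$ for all $\Psi$ and
$\psi$. This is the condition studied in \cite{HS}. By convexity it gives
\begin{equation}\label{roof}
\Ss_{\Phi\ten\Psi}(\rho)\ge\Ss_\Phi(\rho^A)+\Ss_\Psi(\rho^{A'})
\end{equation}
for all states $\rho$. Together with subadditivity of entropy, this implies
strong additivity. Expression \eqref{G1} is unchanged when both channels are
replaced by complements. So a complement of a fully additive channel is fully
additive.

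\subsection{Squashed entanglement}
We need two properties of the squashed entanglement $E_{sq}$ of \cite{CW}.
Monogamy \cite{KW} gives $\sum_jE_{sq}(R,B_j)\le\log|R|$ for every state on
$RB_1\cdots B_k$. Faithfulness \cite{LW} says that, for $|R|\le d$, every state
on $RB$ is within trace distance $K\,E_{sq}(R,B)^{1/4}$ of a separable state.

\subsection{Continuity of entropic expressions}
The first lemma is the Alicki--Fannes--Winter argument \cite{Win}. Bounds of
this type in terms of input dimension appear in \cite{Shi}. Put
$\eta(\eps)=2\eps\log d+3(1+\eps)h(\frac{\eps}{1+\eps})$.

\begin{lemma}\label{lem:cont}
Let $\rho,\rho'$ be states on $BQ$ with $|Q|\le d$ and
$\|\rho-\rho'\|_1\le\eps$. After any channel $Q\to B'$, their values of
$I(B;B')$ differ by at most $\eta(\eps)$. Consequently, if $|A|\le d$ and
$\|\Phi-\Phi_0\|_\diamond\le\eps$, then
$|\chi_\Phi-\chi_{\Phi_0}|\le\eta(\eps)$ everywhere.
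\end{lemma}
\begin{proof}
There are states $\nu,\nu'$ with $\rho+\eps\nu=\rho'+\eps\nu'$. As a function
of the state on $BQ$, $I(B;B')$ takes values in $[0,2\log d]$. Its value at a
mixture with weights $p,1-p$, minus the mixture of its values, lies in
$[-h(p),2h(p)]$. Apply this to both decompositions of
$(\rho+\eps\nu)/(1+\eps)$. For the last claim, every ensemble on $A$ arises by
measuring a purifying system $Q$ with $|Q|\le d$.
\end{proof}

For positive operators write $H(\rho,\si)=\|\rho^{1/2}-\si^{1/2}\|_2$. For
states, $H(\rho,\si)^2\le D(\rho\|\si)$. The Powers--St\o rmer \cite{PS} and
Araki--Yamagami \cite{AY} inequalities read
\begin{equation}\label{PS}
H(\rho,\si)^2\le\|\rho-\si\|_1,\qquad H(XX^*,YY^*)\le\sqrt2\,\|X-Y\|_2 .
\end{equation}
Let $T$ be supported on the support of $\si$, with entries $T_{kl}$ in an
eigenbasis of $\si$ with eigenvalues $p_k>0$. Define the Hilbert norms
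\[
\|T\|_\si^2=\sum_{k,l}|T_{kl}|^2\frac{\log p_k-\log p_l}{p_k-p_l},\qquad
[T]_\si^2=\sum_{k,l}\frac{|T_{kl}|^2}{\sqrt{p_kp_l}} .
\]
The first kernel is read as $1/p_k$ when $p_k=p_l$, and it is always at least
$1/\max(p_k,p_l)$. The second norm is multiplicative under tensor products.

For states, $D(\rho\|\si)=\int_0^1(1-s)\|\rho-\si\|^2_{s\rho+(1-s)\si}\,ds$.
Also $\|T\|^2_{\si_2}\le c\|T\|^2_{\si_1}$ whenever $\si_1\le c\si_2$
\cite[Section 2]{GR}. Hence
\begin{equation}\label{BKM}
D(\rho\|\si)\le\|\rho-\si\|_\si^2,\qquad\text{and}\qquad
D(\rho\|\si)\ge\tfrac14\|\rho-\si\|_\si^2\quad\text{if }\rho\le2\si .
\end{equation}

Finally, put $V(\rho\|\si)=\|(\log\rho-\log\si)\rho^{1/2}\|_2^2$. The next
bound involves no dimension.

\begin{lemma}\label{lem:var}
Let $\rho,\si\ge0$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\si$,
and let $M\ge2$. Then
\[
V(\rho\|\si)\le K\big(M^2H(\rho,\si)^2+e^{-M/4}[\rho-\si]_\si^2\big).
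\]
If $\rho,\si$ are states, then $D(\rho\|\si)$ obeys the same bound.
\end{lemma}
\begin{proof}
We use the classical reduction of \cite{NS}. On the support of $\si$, write
$\rho=\sum_kr_k\kb{e_k}{e_k}$ and $\si=\sum_lp_l\kb{f_l}{f_l}$ in orthonormal
bases. Give the pair $(k,l)$ the weight $p_l|\langle e_k,f_l\rangle|^2$ and the
value $z=r_k/p_l$. With respect to these weights,
\[
V=\int z\log^2z,\qquad H^2=\int(\sqrt z-1)^2,\qquad D=\int(z\log z-z+1).
\]
For $z\le e^M$, the first and third integrands are at most
$KM^2(\sqrt z-1)^2$. For $z>e^M$, they are at most $Ke^{-M/4}k(z)$, where
$k(z)=z^{3/2}-\frac32z+\frac12$ is nonnegative for all $z\ge0$. By
Cauchy--Schwarz,
\[
\tr\rho^{3/2}\si^{-1/2}=\tr\big[\rho^{1/2}(\rho^{1/2}\si^{-1/2}\rho^{1/2})\big]
\le\tfrac12\big(\tr\rho+[\rho]_\si^2\big).
\]
Therefore
$\int k(z)\le\frac12[\rho]_\si^2-\tr\rho+\frac12\tr\si=\frac12[\rho-\si]_\si^2$.
\end{proof}

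\section{Tail Amplification}\label{sec:amp}

In this section $\Phi$ and $\Psi$ are arbitrary, and only the Schmidt rank is
bounded by $d$. An \emph{input} is a unit vector together with an ordered
Schmidt decomposition
\[
\psi=\sum_{j=1}^rx_j\,a_j\ten a'_j,\qquad x_1\ge\dots\ge x_r>0,\qquad r\le d.
\]
Let $P_j=\operatorname{span}(a_1,\dots,a_j)$ and
$P_j'=\operatorname{span}(a'_1,\dots,a'_j)$. Define
\[
q_\Phi(\psi)=\sum_jx_j^2\,\chi(\Phi|_{P_j}),\qquad
q_\Psi(\psi)=\sum_jx_j^2\,\chi(\Psi|_{P'_j}),\qquad q=q_\Phi+q_\Psi .
\]
Thus $q=\sum_jx_j^2\delta_j$, where
$\delta_j=\chi(\Phi|_{P_j})+\chi(\Psi|_{P_j'})$ is nondecreasing in $j$ and at
most $2\log d$. Every state $\rho$ on $P_j$ satisfies $\psi^A\ge x_j^2\rho$.
Concavity then gives $\chi_\Phi(\psi^A)\ge x_j^2\chi(\Phi|_{P_j})$, and so
\begin{equation}\label{low}
\chi_\Phi(\psi^A)\ge\frac{q_\Phi}d,\qquad\chi_\Psi(\psi^{A'})\ge\frac{q_\Psi}d,
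\qquad G\ge\frac qd-I(B;B').
\end{equation}

Fix Stinespring isometries $W:A\to BE$ and $W':A'\to B'E'$ with
$|E|\ge|A||B|$ and $|E'|\ge|A'||B'|$. We first record that a channel with small
Holevo information is nearly constant.

\begin{lemma}\label{lem:const}
Let $P\subseteq A$ have dimension $j\le d$, and let $\delta=\chi(\Phi|_P)$. Let
$\rho,\rho'$ be states on $P$, and let $\alpha$ be a traceless operator on $P$
with $\|\alpha\|\le1$.
\begin{enumerate}
\item[i)] $H(\Phi(\rho),\Phi(\rho'))\le2\sqrt\delta$ and
$\|\Phi(\alpha)\|_1\le K\sqrt\delta$.
\item[ii)] If $\rho\ge\mu1_P$, then
$\|\Phi(\alpha)\|^2_{\Phi(\rho)}\le8\delta/\mu^2$.
\item[iii)] There are an isometry $W_P:P\to BE$ and a $*$-homomorphism $\pi$
from operators on $P$ to operators on $E$, not necessarily unital, with
$\|W|_P-W_P\|\le K\sqrt\delta$ and $\pi(T)W_P=W_PT$ for all $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The relative entropies of $\Phi(\rho)$ and $\Phi(\rho')$ from their midpoint
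sum to at most $2\delta$. With $H^2\le D$ this gives the first bound. For
Hermitian $\alpha$, apply \eqref{BKM} to the ensemble $\rho\pm\mu\alpha$ to get
$\mu^2\|\Phi(\alpha)\|^2_{\Phi(\rho)}\le4\delta$. Pinsker's inequality for the
same ensemble, with $\rho=1_P/j$, bounds $\|\Phi(\alpha)\|_1$. Splitting a
general $\alpha$ into real and imaginary parts completes i) and ii).

For iii), let $\omega^{RB}$ be the Choi state of $\Phi|_P$ and let
$\Sigma=\Phi(1_P/j)$. Each block of $\omega-\frac{1_R}j\ten\Sigma$ has the form
$\Phi(\alpha)/j$. By \eqref{BKM} and ii),
$D(\omega\|\frac{1_R}j\ten\Sigma)\le K\delta$. By Uhlmann's theorem, the Choi
vector of $W|_P$ is within $K\sqrt\delta$ of a purification of
$\frac{1_R}j\ten\Sigma$ in $RBE$. Such a purification is the Choi vector of a
map $W_P\xi=(1_B\ten U)(\varsigma\ten\xi)$, where $\varsigma\in B\tilde B$
purifies $\Sigma$ and $U:\tilde BP\to E$ is an isometry. Take
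$\pi(T)=U(1\ten T)U^*$.
\end{proof}

From now on $L$ is a large parameter, $L\ge L_0(d)$. If $q$ is tiny but no
Schmidt coefficient is, then both channels are nearly constant. The next lemma
shows that the output correlation is then much smaller than $q$. Write
$V_\psi=V(\rho\|\rho^B\ten\rho^{B'})$ for $\rho=(\Phi\ten\Psi)(\psi)$.

\begin{lemma}\label{lem:head}
If $q(\psi)\le e^{-L}$ and $x_r\ge L^{-5d}$, then $I(B;B')$ and $V_\psi$ are
both at most $Kq(\psi)(\log L)^2/L$.
\end{lemma}
\begin{proof}
Put $\theta=L^{-5d}$, $q=q(\psi)$ and $\delta=\delta_r$, so that
$\delta\le q\theta^{-2}\le e^{-L/2}$. Write $\si=\rho^B$, $\si'=\rho^{B'}$ and
$\omega=\si\ten\si'$. The operator $\psi-\psi^A\ten\psi^{A'}$ is the Hermitian
part of a sum of terms $c\,\alpha\ten\alpha'$, two for each pair $i<j$:
\[
c=2x_ix_j,\quad\alpha=\kb{a_i}{a_j},\qquad\text{and}\qquad
c=x_i^2x_j^2,\quad\alpha=\kb{a_i}{a_i}-\kb{a_j}{a_j}.
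\]
In each case $\alpha'$ is formed in the same way from $a_i',a_j'$. Fix one term
and put $T=\Phi(\alpha)$. Primes denote the corresponding objects for $\Psi$,
which obey the same bounds.

Since $\Phi(\alpha)^*\si^{-1}\Phi(\alpha)\le\Phi(\alpha^*(\psi^A)^{-1}\alpha)$
by the Schwarz inequality \cite{LR}, we have
$\|\si^{-1/2}T\|_2\le\|(\psi^A)^{-1/2}\alpha\|_2$, and likewise for $T^*$. Thus
\begin{equation}\label{one}
T=\si^{1/2}\zeta,\qquad c\|\zeta\|_2\le2x_j,\qquad
\|\si^{-1/2}T\|_2+\|\si^{-1/2}T^*\|_2\le K/\theta .
\end{equation}

\emph{Step 1: a crude bound.}
Apply Cauchy--Schwarz with $p_kp_l=\max(p_k,p_l)\min(p_k,p_l)$. By \eqref{one}
and Lemma~\ref{lem:const} ii) with $\mu=\theta^2$,
\[
[T]_\si^2\le\|T\|_\si\cdot K/\theta\le K\sqrt\delta\,\theta^{-3}.
\]
Multiplicativity gives $[T\ten T']_\omega^2\le K\delta\theta^{-6}$. Summing the
terms,
\begin{equation}\label{crude}
[\rho-\omega]_\omega^2\le Kq\,\theta^{-8}.
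\end{equation}

\emph{Step 2: a bound on $H$.}
Let $\Sigma=\Phi(1_{P_j}/j)$ have eigenvalues $p_k$. By
Lemma~\ref{lem:const} ii), $\|T\|_\Sigma^2\le K\delta_j$. Split
$T=\Sigma^{1/2}\xi+\nu\Sigma^{1/2}$, where the first summand consists of the
entries $T_{kl}$ with $p_l\le e^{-L/8}p_k$. On these entries the kernel of
$\|\cdot\|_\Sigma^2$ is at least $L/(8p_k)$. On the others it is at least
$e^{-L/8}/p_l$. Hence
\[
\|\xi\|_2^2\le K\delta_j/L,\qquad\|\nu\|_2^2\le Ke^{L/8}\delta .
\]
Since $H(\Sigma,\si)\le2\sqrt\delta$, we may replace $\Sigma$ by $\si$ at a
small cost:
\[
T=T_1+\nu\si^{1/2}+\Gamma,\qquad T_1=\si^{1/2}\xi,\qquad
\|\Gamma\|_1\le Ke^{L/16}\delta .
\]
Now use the identity
\[
T\ten T'=(T\ten T_1'+T_1\ten T'-T_1\ten T_1')+(T-T_1)\ten(T'-T_1').
\]
The first bracket is $\omega^{1/2}(\zeta\ten\xi'+\xi\ten\zeta'-\xi\ten\xi')$.
By \eqref{one} and $c\le2x_j$,
\[
c^2\|\zeta\ten\xi'+\xi\ten\zeta'-\xi\ten\xi'\|_2^2\le Kx_j^2\delta_j/L\le Kq/L .
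\]
The remaining product is $(\nu\ten\nu')\omega^{1/2}$ plus an operator of trace
norm at most $Ke^{L/8}\delta^{3/2}$, and
$\|\nu\ten\nu'\|_2^2\le Ke^{L/4}\delta^2$. Both bounds are at most
$Ke^{-L/8}\delta\le Kq/L$. Summing the terms and taking the Hermitian part,
\[
\rho-\omega=N\omega^{1/2}+\omega^{1/2}N^*+\Gamma_0,\qquad
\|N\|_2^2+\|\Gamma_0\|_1\le Kq/L .
\]
So $\rho$ is within $Kq/L$ of $(\omega^{1/2}+N)(\omega^{1/2}+N)^*$ in trace
norm. The two inequalities \eqref{PS} give $H(\rho,\omega)^2\le Kq/L$.

Apply Lemma~\ref{lem:var} with this bound, \eqref{crude}, and
$M=4\log(L\theta^{-8})\le K\log L$.
\end{proof}

We now turn to inputs with small Schmidt coefficients. We use the following
consequence of Hein\"avaara's main theorem \cite{Hei}. For Hermitian matrices
$\mathsf X,\mathsf Y$ there is a positive measure $\mu$ on $\mathbb R^2$ such
that
\begin{equation}\label{hei}
\tr|a\mathsf X+b\mathsf Y|^p=p(p+1)\int|ax+by|^p\,d\mu(x,y)
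\qquad\text{for all }a,b\in\mathbb R,\ p>0.
\end{equation}

\begin{lemma}\label{lem:line}
Let $X,Y$ be matrices of the same size. With $\rho(s)=(X+sY)(X+sY)^*$, put
\[
F(s)=\tr\rho(s)\log\rho(s),\qquad R(s)=\frac{F(s)-F(0)-sF'(0)}{s^2}.
\]
If $0<t\le\tau_0$, then some $\tau\in[\tau_0,L\tau_0]$ satisfies
$R(t)\le R(\tau)+K\|Y\|_2^2/\log L$.
\end{lemma}
\begin{proof}
Take $\mathsf X=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$,
and $\mathsf Y$ likewise. By \eqref{hei}, $\mu$ has finite moments of every
positive order, which justifies differentiating under the integral.
Differentiating at $p=2$ gives
\[
F(s)=\int(x+sy)^2\big(6\log|x+sy|+5\big)\,d\mu,\qquad
3\int y^2\,d\mu=\|Y\|_2^2 .
\]
By Taylor's formula,
\begin{gather*}
R(t)-R(\tau)=6\int_{y\ne0}y^2\big(\varphi_{x/y}(t)-\varphi_{x/y}(\tau)\big)d\mu,\\
\varphi_z(s)=2\int_0^1(1-a)\log|z+as|\,da .
\end{gather*}
Treating $s\le|z|/2$ and $s>|z|/2$ separately, we find an absolute constant
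$\kappa$ with
\[
|\varphi_z(s)-\log\max(|z|,s)|\le\kappa\min(1,s/|z|).
\]
Put $z'=\max(|z|,t)$. For $\tau\ge t$ it follows that
\[
\varphi_z(t)-\varphi_z(\tau)\le2\kappa\min(1,\tau/z')-\max(0,\log(\tau/z')).
\]
The positive part of the right side has integral $2\kappa+2\kappa^2$ against
$d\tau/\tau$ on $(0,\infty)$, whatever $z'$ is. Since $\mu$ is positive,
\[
\int_{\tau_0}^{L\tau_0}\big(R(t)-R(\tau)\big)\frac{d\tau}\tau\le K\|Y\|_2^2 .
\]
The interval has measure $\log L$.
\end{proof}

Fix an input $\psi$ and an index $1\le m<r$, and write $e_j=a_j\ten a_j'$. Let
the \emph{head} $u$ and the \emph{tail} $v=\sum_{j>m}v_je_j$ be the
normalizations of $\sum_{j\le m}x_je_j$ and $\sum_{j>m}x_je_j$. Put
\begin{equation}\label{path}
\psi_s=\sqrt{1-s^2}\,u+s\,v,\qquad\rho_s=(\Phi\ten\Psi)(\psi_s),\qquad
\beta^2=\sum_{j>m}v_j^2\delta_j ,
\end{equation}
so that $\psi=\psi_t$ with $t^2=\sum_{j>m}x_j^2$.

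A direct use of Lemma~\ref{lem:line} would give an error proportional to $t^2$,
while the tail contributes only $t^2\beta^2$ to $q$. We gain the missing factor
by rotating the environment.

\begin{lemma}\label{lem:gauge}
There are matrices $X,Y$ and $Z_s$, with $\|Y\|_2,\|Z_s\|_2\le K\beta$, such
that for $0\le s\le\frac12$,
\[
\rho_s=\Xi_s\Xi_s^*,\qquad\Xi_s=X+sY+s^2Z_s .
\]
\end{lemma}
\begin{proof}
Let $\W=W\ten W'$. View vectors in $BB'\ten EE'$ as matrices $\Xi$, so that the
marginal on $BB'$ is $\Xi\Xi^*$. Let $\pi_j$ be the tensor product of the
homomorphisms given by Lemma~\ref{lem:const} iii) for $P_j$ and $P_j'$. For an
operator $T$ on $P_j\ten P_j'$, the map
$\partial_j(T)=\W T-\pi_j(T)\W$ on that space is linear in $T$ and has norm at
most $K\sqrt{\delta_j}\,\|T\|$.

For $j\ge m$, let $\psi^j$ be the normalized projection of $\psi_s$ onto
$\operatorname{span}(e_1,\dots,e_j)$. Then $\psi^m=u$, $\psi^r=\psi_s$ and
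$\psi^j=u+O(s)$. For $j>m$ we have $\psi^j=(1+T_j)\psi^{j-1}$, where $1+T_j$
rotates the plane of $\psi^{j-1}$ and $e_j$ by an angle $sv_j(1+O(s^2))$. Hence
\[
T_j=sv_jT_j^0+O(s^2v_j),\qquad T_j^0=\kb{e_j}{u}-\kb{u}{e_j}.
\]
The operator $U_j=1+\pi_j(T_j)$ is a unitary on $EE'$ with $U_j=1+O(s)$, and
\[
\W\psi^j=U_j\W\psi^{j-1}+\partial_j(T_j)\psi^{j-1}.
\]
Telescoping gives
\[
(U_r\cdots U_{m+1})^{-1}\W\psi_s
=\W u+\sum_{j>m}(U_j\cdots U_{m+1})^{-1}\partial_j(T_j)\psi^{j-1}.
\]
The $j$th summand is $sv_j\partial_j(T_j^0)u+O(s^2v_j\sqrt{\delta_j})$. Take
$\Xi_s$ to be the left side, $X=\W u$ and $Y=\sum_{j>m}v_j\partial_j(T_j^0)u$.
\end{proof}

\begin{theorem}\label{thm:amp}
Suppose that $\beta^2\ge e^{-L^2}$ and $\max(t,e^{-L})\le\tau_0\le L^{-4}$.
Then there is $\tau\in[\tau_0,L\tau_0]$ such that, with $w=t^2/\tau^2$,
\[
G(\psi_t)\ge(1-w)G(u)+wG(\psi_\tau)-Kt\beta\sqrt{V_u}-\frac{Kt^2\beta^2}{\log L}.
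\]
\end{theorem}
\begin{proof}
Take $X,Y,Z_s$ from Lemma~\ref{lem:gauge}, and then $\tau$ from
Lemma~\ref{lem:line}. For a function $f$ of $s$, write
\[
\D f=f(t)-(1-w)f(0)-wf(\tau).
\]
This functional vanishes on $1$ and $s^2$. The marginals of $\psi_s$ on $A$ and
on $A'$ are affine in $s^2$. By convexity of $\Ss_\Phi$ and $\Ss_\Psi$,
\eqref{G1} gives $\D\,G(\psi_s)\ge\D\,S(\rho_s)$. It remains to bound
$\D\,S(\rho_s)$ from below.

Let $\omega=XX^*+\tau^2(YY^*+Z_tZ_t^*+Z_\tau Z_\tau^*)$. On matrices with range
in the support of $\omega$, define
\[
\phi(\Xi)=\tr\,\Xi\Xi^*(\log\Xi\Xi^*-\log\omega-1).
\]
This function is continuously differentiable, with gradient
$2(\log\Xi\Xi^*-\log\omega)\Xi$ of norm $2V(\Xi\Xi^*\|\omega)^{1/2}$.

Consider $\Xi=X+aY+bZ$ with $0\le a,b\le\tau$ and $Z\in\{Z_t,Z_\tau\}$. Then
$\Xi\Xi^*\le3\omega$, so $[\Xi\Xi^*-\omega]_\omega^2\le4\tr\omega\le K$.
Applying \eqref{PS} to the block rows $(\Xi,0,0,0)$ and
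$(X,\tau Y,\tau Z_t,\tau Z_\tau)$ gives $H(\Xi\Xi^*,\omega)\le K\tau\beta$.
Since $\tau^2\beta^2\ge e^{-3L^2}$ and $\tau\le L^{-3}$, Lemma~\ref{lem:var}
with $M=12L^2$ yields
\[
\|\nabla\phi(\Xi)\|_2\le KL^2\tau\beta\le K\beta/L .
\]
Put $f(s)=\phi(X+sY)$. The gradient bound gives
\begin{equation}\label{grad}
|f'(0)|\le K\beta^2/L,\qquad|\phi(\Xi_s)-f(s)|\le Ks^2\beta^2/L
\quad(s=0,t,\tau).
\end{equation}
The function $f$ differs from $F$ in Lemma~\ref{lem:line} by a quadratic
polynomial. Therefore $\D f=f'(0)\,\D s+t^2(R(t)-R(\tau))$, and
\begin{equation}\label{Dphi}
\D\,\phi(\Xi_s)\le f'(0)\,\D s+Kt^2\beta^2/\log L .
\end{equation}

Next, $\rho_s=(1-s^2)\rho_0+s\sqrt{1-s^2}\,\Delta+s^2\rho_1$, where
$\Delta=(\Phi\ten\Psi)(\kb uv+\kb vu)$. Differentiating at $s=0$ shows that
$\Delta=XY^*+YX^*$. Put $\gamma=\tr\Delta\log\rho_0$. Then
$f'(0)=\gamma-\tr\Delta\log\omega$. For $s=0,t,\tau$ we have
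$-S(\rho_s)=\phi(\Xi_s)+1+\tr\rho_s\log\omega$. With \eqref{Dphi} this gives
\[
-\D\,S(\rho_s)\le\gamma\,\D\big(s\sqrt{1-s^2}\big)
+f'(0)\,\D\big(s-s\sqrt{1-s^2}\big)+\frac{Kt^2\beta^2}{\log L}.
\]
The two values of $\D$ on the right are at most $t$ and $t^2$ in absolute
value. By \eqref{grad}, the second term is absorbed by the third.

Finally, both partial traces of $\Delta$ vanish, because $u$ and $v$ have
orthogonal supports on $A$ and on $A'$. Hence
\[
|\gamma|=\big|2\operatorname{Re}\tr Y^*
\big(\log\rho_0-\log(\rho_0^B\ten\rho_0^{B'})\big)X\big|
\le K\beta\sqrt{V_u}.\qedhere
\]
\end{proof}

\section{Iterative Bounds on the Additivity Gap}\label{sec:it}

The technical results are stated in Section~\ref{sec:stat} and proved in
Section~\ref{sec:pf}.

\subsection{Gap estimates at all scales}\label{sec:stat}
A linear lower bound on $G$ that holds for inputs with $q$ not too small
extends to all inputs, with almost the same slope.

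\begin{theorem}\label{thm:boot}
For every $d$ and $\eps>0$ there is $q_0=q_0(d,\eps)>0$ with the following
property. Let $\Phi,\Psi$ be any channels, and let $a,b\le\frac1{4d}$ be real
numbers, possibly negative. Suppose that $G\ge aq_\Phi+bq_\Psi$ for all inputs
of Schmidt rank at most $d$ with $q\ge q_0$. Then
\[
G\ge aq_\Phi+bq_\Psi-\eps q
\]
for all inputs of Schmidt rank at most $d$.
\end{theorem}

It follows that a violation of additivity needs $q_\Phi$ and $q_\Psi$ to be
comparable.

\begin{cor}\label{cor:univ}
There is $K_*=K_*(d)$ such that, for all channels $\Phi,\Psi$ and all inputs of
Schmidt rank at most $d$,
\[
G\ge\frac q{8d}-K_*\min(q_\Phi,q_\Psi).
\]
\end{cor}

Say that $\Phi_0$ has \emph{margin} $p$ if, for all $\Psi$ and $\psi$, its gap
satisfies
\[
G(\psi)\ge p\min\{\chi_{\Phi_0}(\psi^A),\chi_\Psi(\psi^{A'})\}.
\]

\begin{theorem}\label{thm:margin}
For every $d$ and $p\in(0,1]$ there is $\eps(d,p)>0$ such that the following
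holds. If $\Phi_0$ has input dimension at most $d$ and margin $p$, then every
channel $\Phi$ with $\|\Phi-\Phi_0\|_\diamond\le\eps(d,p)$ is fully additive.
\end{theorem}

\subsection{The proofs}\label{sec:pf}

\begin{proof}[{\bf Proof of Theorem \ref{thm:boot}}]
Write $\ell=aq_\Phi+bq_\Psi$, so that $\ell\le q/(4d)$. We show that there is
$K_1=K_1(d)$ such that, for all $L\ge L_0(d)$ and all such $a,b$,
\begin{equation}\label{step}
G\ge\ell\ \text{ on }\{q\ge e^{-L}\}\quad\Longrightarrow\quad
G\ge\ell-\frac{dK_1}{\log L}\,q\ \text{ on }\{q\ge e^{-L^2}\}.
\end{equation}
Applying \eqref{step} with $L,L^2,L^4,\dots$ reaches every input with $q>0$,
and the total loss of slope is at most $2dK_1/\log L$. If $q=0$, then $\Phi$ is
constant on $P_r$, so $I(B;B')=0$ and $G\ge0=\ell$. The theorem follows with
$q_0=e^{-L}$ for $L$ large.

To prove \eqref{step}, put
\[
\theta_m=d^{-1/2}L^{-5(m-1)},\qquad\ell_m=\ell-\frac{(d-m)K_1}{\log L}\,q .
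\]
We show by downward induction on $m=d,\dots,1$ that $G\ge\ell_m$ for every
input with $q\ge e^{-L^2}$, $r\ge m$ and $x_m\ge\theta_m$. Every input has
$x_1\ge\theta_1$, so the case $m=1$ gives \eqref{step}.

Let $\psi$ be such an input. By hypothesis we may assume $q(\psi)<e^{-L}$. If
$r>m$ and $x_{m+1}\ge\theta_{m+1}$, the induction hypothesis applies, so we
exclude that case too. Let $u$ be the head of $\psi$ at index $m$, with
$u=\psi$ if $r=m$. Since $\delta_j$ is nondecreasing, $q(u)\le q(\psi)$. The
Schmidt coefficients of $u$ are at least $\theta_m\ge L^{-5d}$. By
Lemma~\ref{lem:head} and \eqref{low},
\begin{equation}\label{headgap}
G(u)\ge\frac{q(u)}{2d}\ge\ell(u)+\frac{q(u)}{4d},\qquad
V_u\le Kq(u)\frac{(\log L)^2}L .
\end{equation}
This settles $r=m$, and in particular the base case $m=d$.

It remains to treat $r>m$ and $x_{m+1}<\theta_{m+1}$. Use the notation
\eqref{path}, and put $\tau_0=2\sqrt d\,\theta_{m+1}=2L^{-5m}$. Then
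$t\le\tau_0/2$ and $\beta^2\ge q(\psi)\ge e^{-L^2}$. Theorem~\ref{thm:amp}
provides $\tau\in[\tau_0,L\tau_0]$, and $w\le\frac14$.

Since $\tau\le\theta_m/2$, the Schmidt coefficients of $\psi_\tau$ are still in
decreasing order. So $\psi_\tau$ is an input with the same subspaces
$P_j,P_j'$. Its $(m+1)$st coefficient is
$\tau v_{m+1}\ge\tau_0/\sqrt d\ge\theta_{m+1}$. Moreover
$q(\psi_s)=(1-s^2)q(u)+s^2\beta^2$ is nondecreasing on $[0,\tau]$, so
$q(\psi_\tau)\ge e^{-L^2}$. The induction hypothesis gives
$G(\psi_\tau)\ge\ell_{m+1}(\psi_\tau)$.

The function $\ell_{m+1}(\psi_s)$ is affine in $s^2$. Combining
Theorem~\ref{thm:amp} with \eqref{headgap}, we obtain
\begin{align*}
G(\psi)&\ge\ell_{m+1}(\psi)+\frac{3q(u)}{16d}
-Kt\beta\sqrt{q(u)}\,\frac{\log L}{\sqrt L}-\frac{Kt^2\beta^2}{\log L}\\
&\ge\ell_{m+1}(\psi)-\frac{K_1t^2\beta^2}{\log L}.
\end{align*}
The second line follows by minimizing over $\sqrt{q(u)}$, and it defines $K_1$.
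Since $t^2\beta^2\le q(\psi)$, we conclude that $G(\psi)\ge\ell_m(\psi)$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:univ}}]
Let $q_0=q_0(d,\frac1{8d})$. By Lemma~\ref{lem:const} i),
\begin{multline*}
\big\|(\Phi\ten\mathrm{id})(\psi)-\Phi(\kb{a_1}{a_1})\ten\psi^{A'}\big\|_1\\
\le\sum_{i,j}x_ix_j\big\|\Phi\big(\kb{a_i}{a_j}-\mathbf 1_{i=j}\kb{a_1}{a_1}\big)\big\|_1
\le K\sqrt{q_\Phi}.
\end{multline*}
By Lemma~\ref{lem:cont} there is $\kappa=\kappa(d)>0$ such that
$q_\Phi\le\kappa$ implies $I(B;B')\le q_0/(2d)$.

Consider an input with $q\ge q_0$. If $q_\Phi\le\kappa$, then \eqref{low} gives
$G\ge q/(2d)$. Otherwise we use $I(B;B')\le2\log d$ in \eqref{low}. In both
cases
\[
G\ge\frac{q_\Psi}{4d}-\frac{2\log d}\kappa\,q_\Phi .
\]
Theorem~\ref{thm:boot} now gives $G\ge q/(8d)-K_*q_\Phi$ for all inputs, with
$K_*=1+2\kappa^{-1}\log d$. The argument is symmetric in $\Phi$ and $\Psi$.
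\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:margin}}]
Fix $\Psi$. Every unit vector in $AA'$ has Schmidt rank at most $d$. Write
$G^0,q^0$ for the quantities of the pair $(\Phi_0,\Psi)$, and $G,q$ for those
of $(\Phi,\Psi)$. The margin and \eqref{low} give
$G^0\ge\frac pd\min(q_{\Phi_0},q_\Psi)$. Inserting this in
Corollary~\ref{cor:univ} yields
\[
G^0\ge c\,q^0,\qquad c=\frac1{8d(1+dK_*/p)} .
\]
If $\|\Phi-\Phi_0\|_\diamond\le\eps$, then Lemma~\ref{lem:cont} and \eqref{G2}
give $|G-G^0|\le2\eta(\eps)$ and $|q-q^0|\le\eta(\eps)$. Hence
$G\ge cq-3\eta(\eps)$.

Choose $\eps=\eps(d,p)$ with $3\eta(\eps)\le\frac c2\,q_0(d,\frac c2)$. Then
$G\ge\frac c2q$ whenever $q\ge q_0(d,\frac c2)$. Theorem~\ref{thm:boot} with
$a=b=\frac c2$ gives $G\ge0$ for every input.
\end{proof}

\section{Extendible, Flagged and Heralded Channels}\label{sec:app}

Two kinds of channel have a positive margin.

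\begin{lemma}\label{lem:ex}
An entanglement-breaking channel has margin $1$. If $\Phi_0$ is fully additive,
then $Z_{1-p}(\Phi_0)$ has margin $p$.
\end{lemma}
\begin{proof}
An entanglement-breaking channel prepares $B$ from the outcome $J$ of a
measurement on $A$. That measurement steers $A'$ into an ensemble with average
$\psi^{A'}$. So $I(B;B')\le I(J;B')\le\chi_\Psi(\psi^{A'})$, and \eqref{G2}
gives the first claim.

Erasure multiplies both $\chi_{\Phi_0}(\psi^A)$ and $I(B;B')$ by $1-p$. If
$G^0$ is the gap of $\Phi_0$, then the gap of $Z_{1-p}(\Phi_0)$ is
$(1-p)G^0+p\,\chi_\Psi(\psi^{A'})$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:ball}}]
Near an entanglement-breaking channel, $\Phi$ is fully additive by
Theorem~\ref{thm:margin} and Lemma~\ref{lem:ex}. Now let $\Phi_0$ be Hadamard
and $\|\Phi-\Phi_0\|_\diamond\le\eps$. By \cite{KSW}, the two channels have
Stinespring isometries into a common space at distance at most $\sqrt\eps$. So
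a complement of $\Phi$ lies within $2\sqrt\eps$ of an entanglement-breaking
channel with the same input. If $2\sqrt\eps\le\eps(d,1)$, this complement is
fully additive, and hence so is $\Phi$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:mono}}]
Let $n\le d$ be the input dimension, and suppose that the Choi state
$\omega^{RB}$ has squashed entanglement at most $s$. By faithfulness there is a
separable state $\si$ with $\|\omega-\si\|_1\le\eps:=Ks^{1/4}$. Then
$\si^R\le(1+n\eps)1_R/n$, and
\[
\frac1{1+n\eps}\Big(\si+\big((1+n\eps)\tfrac{1_R}n-\si^R\big)\ten\omega^B\Big)
\]
is a separable state with marginal $1_R/n$, within $K\eps$ of $\omega$. It is
the Choi state of an entanglement-breaking channel $\Phi_0$ with
$\|\Phi-\Phi_0\|_\diamond\le Ks^{1/4}$. Choose $s=s(d)$ so that
Theorem~\ref{thm:ball} applies. If $\Phi$ is $k$-extendible, monogamy gives
$E_{sq}(R,B)_\omega\le(\log d)/k$.
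\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:flag}}]
Each channel in i) and ii) is within $2\la$ of its value at $\la=0$. So it is
fully additive for small $\la$, by the proof of Theorem~\ref{thm:ball} in case
i), and by Theorem~\ref{thm:margin} and Lemma~\ref{lem:ex} in case ii).

For iii), put $\la=k/n$. Each $Z_\la(\Phi_i)$ is fully additive, by the case of
i) in which $\Phi_0$ is constant. Fix a partner $\Psi$ and a state $\rho$ on
$A_1\cdots A_nA'$. Let $f_\rho(j)$ be the average of the output entropy
$S(B_RB')$ over the sets $R$ of $j$ positions. By strong subadditivity,
$f_\rho$ is concave in $j$.

Let $N$ be binomial with parameters $n$ and $\la$. Then
$\mathbb Ef_\rho(N)+nh(\la)$ is the output entropy of
$\bigotimes_iZ_\la(\Phi_i)\ten\Psi$, and
$\Ss_{Z_\la(\Phi_i)}=h(\la)+\la\Ss_{\Phi_i}$. Jensen's inequality and $n$
applications of \eqref{roof} give
\[
f_\rho(k)\ge\mathbb Ef_\rho(N)\ge\la\sum_i\Ss_{\Phi_i}(\rho^{A_i})+\Ss_\Psi(\rho^{A'}).
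\]
An ensemble $\{p_x,\rho_x\}$ with average $\bar\rho$ has Holevo quantity
$f_{\bar\rho}(k)-\sum_xp_xf_{\rho_x}(k)$ through
$Z_k(\Phi_1,\dots,\Phi_n)\ten\Psi$. Subadditivity gives
$f_{\bar\rho}(k)\le\la\sum_iS(B_i)+S(B')$. By convexity of the roofs, the
Holevo quantity is at most $\la\sum_i\chi(\Phi_i)+\chi(\Psi)$. Product
ensembles attain this value.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

At a fixed input dimension, superadditivity of Holevo information needs a
definite amount of entanglement to survive the channel. Sharing the output
among enough receivers, or losing it often enough, therefore removes the
regularization from the capacity. Two of our hypotheses cannot be dropped.

First, the thresholds must depend on a dimension. Wang
\cite[Corollary 1.3]{Wang} constructs channels with $\chi(\Phi)$ arbitrarily
small and $\chi(\Phi^{\ten2})$ arbitrarily large. For any fixed $\la>0$, a
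suitable such channel has
\[
\chi(Z_\la(\Phi)^{\ten2})\ge\la^2\chi(\Phi^{\ten2})>2\la\chi(\Phi)=2\chi(Z_\la(\Phi)),
\]
although $Z_\la(\Phi)$ is $\lfloor1/\la\rfloor$-extendible.

Second, strong additivity of the likely branch is not enough in
Theorem~\ref{thm:flag} i). Take $\Phi$ that is not strongly additive. The set
of $\mu$ for which $Z_\mu(\Phi)$ is strongly additive is closed, contains $0$
and omits $1$. Let $\mu_*$ be its maximum. For every $\la>0$, the channel
$\la\Phi\oplus(1-\la)Z_{\mu_*}(\Phi)$ is equivalent to $Z_\mu(\Phi)$ with
$\mu>\mu_*$, and so is not strongly additive.

Our thresholds come from nested uses of Theorem~\ref{thm:boot}, whose $q_0$ is
doubly exponentially small in $1/\eps$. They are far too small for experimental
use, and the quantitative bounds of \cite{GJL,LKDW} cover a much larger range
of parameters. We have not determined the growth of $k(d)$. Nor have we decided
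whether Theorem~\ref{thm:mono} holds with the output dimension in place of the
input dimension.

\end{document}
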